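\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}

\allowdisplaybreaks[4]
\begin{document}

\title[Powers of the Limiting Covariance Matrix]{Multivariate Intermediate Order Statistics:\linebreak Powers of the Limiting Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 15B48, secondary 62G30, 60G70}
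\keywords{Intermediate order statistics, $D$-norm, tail dependence matrix, Hadamard power, critical exponent, positive semidefinite matrix}

\begin{abstract}
Entrywise powers of order $\alpha\ge d-2$ are known to preserve the positive semidefiniteness of nonnegative $d\times d$-matrices, and this bound is sharp. We prove that for the limiting covariance matrices of componentwise intermediate order statistics, and for tail dependence matrices, the critical exponent has exact order $\log d$. We also show that the approximate representation of these order statistics by squares of normal vectors is available for every $D$-norm if, and only if, $d\le 3$.
\end{abstract}

\maketitle

\section{Introduction}
Consider $n$ independent observations of a random vector (rv) in $\R^d$, $d\ge 2$, whose distribution function (df) is a copula $C$, and write $X_{1:n,i}\le\dots\le X_{n:n,i}$ for the order statistics (os) of the $i$-th coordinate. Assume that
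\begin{equation}\label{eqn:expansion}
C(\bm u)=1-\norm{\bm 1-\bm u}_D+o(\norm{\bm 1-\bm u}),\qquad \bm u\to\bm 1.
\end{equation}
Here $\norm{\bm x}_D=E(\max_i\abs{x_i}Z_i)$ is a $D$-norm, whose generator satisfies $Z_i\ge0$ and $E(Z_i)=1$. Let $k_i\to\infty$, $k_i/n\to0$ and $k_i/k_j\to\lambda_i/\lambda_j$ with positive numbers $\lambda_1,\dots,\lambda_d$. By \citet[Theorem 2.1]{fawi16}, see also \citet{chedehya97},
\begin{equation}\label{eqn:clt}
\left(\frac n{\sqrt{k_i}}\left(X_{n-k_i:n,i}-\frac{n-k_i}n\right)\right)_{i=1}^d\to_D N(\bm 0,\Sigma),
\end{equation}
where $\Sigma=(\sigma_{ij})$ has unit diagonal and, with $\bm e_i$ the $i$-th unit vector,
\begin{equation}\label{eqn:sigma}
\sigma_{ij}=\frac{\lambda_i+\lambda_j-\norm{\lambda_i\bm e_i+\lambda_j\bm e_j}_D}{\sqrt{\lambda_i\lambda_j}},\qquad i\ne j.
\end{equation}
Let $\cS_d$ be the set of all matrices of this form, and let $\cT_d\subset\cS_d$ consist of those with $\lambda_1=\dots=\lambda_d$. The members of $\cT_d$ are the \emph{tail dependence matrices}; their structure is studied by \citet{emhowa16} and \citet{fistsc17}.

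Put $\Sigma^{\circ\alpha}:=(\sigma_{ij}^\alpha)$. \citet[Corollary 2.4]{fawi16} approximate the vector of os by ratios of sums of squared normal rv, under the assumption that $\Sigma^{\circ1/2}$ is positive semidefinite. They give a $3\times3$-matrix to show that entrywise roots can destroy semidefiniteness. That matrix is not in $\cT_3$, however. This raises the question: \emph{for which $\alpha>0$ is $\Sigma^{\circ\alpha}$ a covariance matrix, whatever the $D$-norm?} Integers qualify by Schur's product theorem. For a class $\mathcal M$ of matrices, the \emph{critical exponent} $\alpha(\mathcal M)$ is the least $\alpha_0\ge0$ such that $\Sigma^{\circ\alpha}$ is positive semidefinite for all $\Sigma\in\mathcal M$ and all real $\alpha>\alpha_0$.

For the class of all positive semidefinite $d\times d$-matrices with nonnegative entries, \citet{fiho77} proved that the critical exponent is $d-2$. It is attained by Gram matrices of nonnegative vectors in the plane, see also \citet{jain17}. Smaller exponents under prescribed patterns of zeros were found by \citet{gukhra16}; no such pattern is present in $\cT_d$. A survey of the area is \citet{begukhpu18}.

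Closest to our setting is the work of \citet{bada23}. They show that the $\alpha$-th power of the void functional of a random subset of $\set{1,\dots,d}$ is again a void functional if $\alpha\ge d-1$. In view of \eqref{eqn:sets} below, $\cS_d$ and $\cT_d$ are therefore closed under these powers. To our knowledge, no bound on their critical exponents that is sublinear in $d$ has been available.

We prove in this paper that, with an absolute constant $c$,
\[
\lfloor\log_2d\rfloor-1\le\alpha(\cT_d)\le\alpha(\cS_d)\le c\log_2d .
\]
The upper bound is our principal result. It does not come from a closure property: $\cT_d$ fails to be closed under certain powers of order $\sqrt d$. The lower bound is elementary. Its proof also shows that the assumption on $\Sigma^{\circ1/2}$, which turns out to be automatic for $d\le3$, can fail for $d=4$.

\section{Main Results: Small Exponents}
We begin by expressing \eqref{eqn:sigma} in terms of sets. A matrix $\Sigma$ is in $\cS_d$ if, and only if, there are a finite set $\Omega$, a finite measure $\mu$ on it with positive point masses, and nonempty sets $A_1,\dots,A_d\subset\Omega$ such that
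\begin{equation}\label{eqn:sets}
\sigma_{ij}=\frac{\mu(A_i\cap A_j)}{\sqrt{\lambda_i\lambda_j}},\qquad \lambda_i=\mu(A_i).
\end{equation}
Indeed, the numerator in \eqref{eqn:sigma} equals $E(\min(\lambda_iZ_i,\lambda_jZ_j))$. We can thus take $A_i=\set{(\omega,t):0<t<\lambda_iZ_i(\omega)}$ under the product of $P$ and Lebesgue measure, and pass to the cells of positive measure of the Venn diagram in $\bigcup_iA_i$. Conversely, if $\mu$ is scaled to a probability measure, the generator $Z_i=1_{A_i}/\lambda_i$ turns \eqref{eqn:sigma} into \eqref{eqn:sets}. The class $\cT_d$ corresponds to $\lambda_1=\dots=\lambda_d=1$; for this class the description is known, see \citet[Lemma 16]{fistsc17}.

\begin{theorem}[Small Exponents]\label{theo:small}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] If $\alpha$ is not an integer and $\alpha<\lfloor\log_2d\rfloor-1$, then $\Sigma^{\circ\alpha}$ has a negative eigenvalue for some $\Sigma\in\cT_d$.
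\item[(ii)] The matrix $\Sigma^{\circ\alpha}$ is positive semidefinite for all $\Sigma\in\cT_3$ if, and only if, $\alpha\ge1/2$.
\end{enumerate}
\end{theorem}

For $\alpha=1/2$, for example, the proof produces
\begin{equation}\label{eqn:example}
\Sigma=\frac14\begin{pmatrix}4&3&3&2\\3&4&2&3\\3&2&4&3\\2&3&3&4\end{pmatrix}\in\cT_4,
\end{equation}
and $\Sigma^{\circ1/2}$ has the eigenvalue $1-\sqrt3+1/\sqrt2<0$.

To see what this means for os, let $k_1=\dots=k_d=k$ in \eqref{eqn:clt}. Let $\bm\eta$ be a rv in $\R^d$ with standard exponential margins, take independent copies $\bm\eta^{(j)}$, and put
\[
U_{n,i}:=\sum_{j=1}^{n-k}\eta_i^{(j)}\Big/\sum_{j=1}^{n+1}\eta_i^{(j)},\qquad 1\le i\le d.
\]
We say that $\bm\eta$ \emph{represents} the os if the df of $(X_{n-k:n,i})_{i=1}^d$ and that of $(U_{n,i})_{i=1}^d$ differ uniformly by $o(1)$. We say that $\bm\eta$ is of \emph{normal type} if $\eta_i=(\xi_i^2+\tilde\xi_i^2)/2$, where $\bm\xi,\tilde{\bm\xi}$ are independent $N(\bm0,\Lambda)$ rv and $\Lambda$ is any correlation matrix. \citet{fawi16} use $\Lambda=\Sigma^{\circ1/2}$.

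\begin{cor}\label{cor:representation}
For every copula satisfying \eqref{eqn:expansion} there is a rv $\bm\eta$ that represents the os. It can be chosen of normal type for all such copulas if, and only if, $d\le3$.
\end{cor}

\begin{proof}
The denominator of $U_{n,i}$ is $n(1+O_P(n^{-1/2}))$, and so
\[
\frac n{\sqrt k}\left(U_{n,i}-\frac{n-k}n\right)=-\frac1{\sqrt k}\sum_{j=n-k+1}^{n+1}\left(\eta_i^{(j)}-1\right)+o_P(1).
\]
Weak convergence to a continuous df is uniform. By \eqref{eqn:clt} and the central limit theorem, $\bm\eta$ therefore represents the os exactly when $\mathrm{Cov}(\bm\eta)=\Sigma$. This is achieved by the gamma construction of \citet{prsz78}: take \eqref{eqn:sets} with $\lambda_i=1$, let $\gamma_\omega$ be independent gamma rv with shape $\mu(\set\omega)$ and scale $1$, and put $\eta_i=\sum_{\omega\in A_i}\gamma_\omega$.

A rv of normal type has covariance matrix $\Lambda^{\circ2}$. For $d\le3$ we may take $\Lambda=\Sigma^{\circ1/2}$ by Theorem \ref{theo:small}. For $d\ge4$ let $\Sigma\in\cT_d$ have the leading block \eqref{eqn:example}; it occurs in \eqref{eqn:clt} for the extreme-value copula of the corresponding $D$-norm. Suppose that this block equals $\Lambda^{\circ2}$ for a $4\times4$ correlation matrix $\Lambda$. Changing signs of coordinates, we can assume that $\Lambda_{1j}>0$ for all $j$. If some $\Lambda_{ij}$ were negative, then $v=\bm e_1-\bm e_i-\bm e_j$ would give $v^\top\Lambda v\le3-6/\sqrt2<0$. Hence $\Lambda$ is the entrywise square root of \eqref{eqn:example}, which is not positive semidefinite.
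\end{proof}

Part (i) of the theorem is a finite difference argument of the kind that goes back to \citet{horn69}.

\begin{proof}[Proof of Theorem \ref{theo:small}]
(i) Put $l=\lceil\alpha\rceil+1$, so that $2^l\le d$. As sets may be repeated, we can assume $d=2^l$. Let $\Omega$ consist of a point $*$ of mass $1/2$ and the points of $\set{1,\dots,l}\times\set{0,1}$, each of mass $1/(2l)$. For $x\in\set{0,1}^l$ let $A_x=\set{*,(1,x_1),\dots,(l,x_l)}$. Then $\sigma_{xy}=1-h/(2l)$ if $x$ and $y$ differ in $h$ places. The vector $((-1)^{x_1+\dots+x_l})_x$ is an eigenvector of $\Sigma^{\circ\alpha}$ with eigenvalue
\[
\sum_{h=0}^l(-1)^h\binom lh\left(1-\frac h{2l}\right)^\alpha=(2l)^{-l}\alpha(\alpha-1)\cdots(\alpha-l+1)\,\zeta^{\alpha-l}
\]
for some $\zeta\in[1/2,1]$, by the mean value theorem for differences. This is negative, because $l-2<\alpha<l-1$.

(ii) The sets $\set{1,2},\set{2,3},\set{3,4}$ with point masses $1/2$ give $\det\Sigma^{\circ\alpha}=1-2\cdot4^{-\alpha}$, which is negative for $\alpha<1/2$.

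Now let $\alpha\ge1/2$, and let $r\le s\le t$ be the off-diagonal entries of $\Sigma\in\cT_3$. By \eqref{eqn:sets} they lie in $[0,1]$ and satisfy $s+t\le1+r$. Their powers of order $2\alpha$ satisfy the same relations: this is clear if $s+t\le1$, and otherwise convexity gives $s^{2\alpha}+t^{2\alpha}\le1+(s+t-1)^{2\alpha}$. It is thus enough to show that these relations make the determinant of the matrix of square roots,
\[
(1-s)(1-t)-\left(\sqrt r-\sqrt{st}\right)^2,
\]
nonnegative. If $r\le st$, the square is at most $st-r\le(1-s)(1-t)$. If $r>st$, it is at most $s(1-\sqrt t)^2\le(1-t)^2\le(1-s)(1-t)$.
\end{proof}

\section{Main Results: Large Exponents}
The counterexample in Theorem \ref{theo:small} (i) uses a number of sets that is exponential in $\alpha$. We show next that every counterexample does.

\begin{theorem}[Large Exponents]\label{theo:large}
There is an absolute constant $c$ such that $\Sigma^{\circ\alpha}$ is positive semidefinite for all $d\ge2$, all $\Sigma\in\cS_d$ and all real $\alpha\ge c\log_2d$. It is positive definite if, in addition, $\sigma_{ij}<1$ for $i\ne j$.
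\end{theorem}

By \eqref{eqn:sets}, the matrix $\left(P(A_i\cap A_j)^\alpha\right)_{i,j=1}^d$ is consequently positive semidefinite for arbitrary events $A_1,\dots,A_d$ once $\alpha\ge c\log_2d$. The two theorems together determine the order of the critical exponent.

\begin{cor}
For all $d\ge2$ we have
\[
\lfloor\log_2d\rfloor-1\le\alpha(\cT_d)\le\alpha(\cS_d)\le c\log_2d.
\]
\end{cor}

\begin{rem}\upshape
We do not determine the best constant. The value of $c$ that results from our proof is very large, and it remains open whether $\alpha(\cS_d)/\log_2d\to1$.
\end{rem}

One might hope to prove Theorem \ref{theo:large} for $\cT_d$ by showing that $\Sigma^{\circ\alpha}$ is again a tail dependence matrix. This is false, even for exponents of order $\sqrt d$. The obstruction is a hypermetric inequality in the sense of \citet{dela97}.

\begin{prop}
For each $d\ge3$ there is $\Sigma\in\cT_d$ such that $\Sigma^{\circ\alpha}\notin\cT_d$ for all $\alpha\in\set{3/2,5/2,\dots}$ with $\alpha<\sqrt{d-1}/3$.
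\end{prop}

\begin{proof}
Put $r=d-1$ and give all points mass $1/r$. Let $A_d=\set{1,\dots,r}$ and $A_i=(A_d\setminus\set i)\cup\set{-i}$ for $i\le r$. Then $\sigma_{id}^\alpha=a:=(1-1/r)^\alpha$ and $\sigma_{ij}^\alpha=b:=(1-2/r)^\alpha$ for distinct $i,j\le r$. Suppose that sets $B_1,\dots,B_d$ of measure one realize $\Sigma^{\circ\alpha}$. Regard $B_d$ as a probability space, and let $M(\omega)$ be the number of $i\le r$ with $\omega\notin B_i$. Then $E(M)=r(1-a)\in[\alpha-\alpha^2/(2r),\alpha]$, and
\[
\mathrm{Var}(M)\le r(a-b)-r^2(a^2-b)\le\alpha-\alpha\left(1-\frac2r\right)^{\alpha-1}\le\frac{2\alpha^2}r .
\]
As $\alpha^2/r<1/9$, we get $E((M-\alpha)^2)\le2/9+1/324<1/4$. But $M$ is an integer, so $\abs{M-\alpha}\ge1/2$.
\end{proof}

The proof of Theorem \ref{theo:large} needs four lemmas. Since $\Sigma^{\circ\alpha}$ can be arbitrarily close to a singular matrix, entrywise error bounds do not suffice. We measure all errors against one reference matrix, which controls the even powers of $\Sigma$ (Lemma \ref{lem:growth}) and, as a consequence, smooth functions of its entries (Lemma \ref{lem:calculus}). We then prove positivity on clusters of nearly equal sets (Lemma \ref{lem:local}) and show that a high integer power of $\Sigma$ splits into such clusters, up to a small error (Lemma \ref{lem:split}).

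Fix a representation \eqref{eqn:sets}. Repeated sets can be deleted, so we assume that the $A_i$ are distinct. Fix an integer $m\ge1$ with $d\le2^m$, and put
\[
q:=10m,\qquad L:=6q.
\]
The letter $K$ denotes an absolute constant $\ge1$ that may change from line to line; thus $K^m$ absorbs factors $d$ and $m$. From now on $n$ and $k$ are arbitrary nonnegative integers.

We write $A\circ B$ for the entrywise product and $f[A]:=(f(a_{ij}))$. For real matrices, $A\preceq B$ means that $v^\top Av\le v^\top Bv$ for all $v\in\R^d$. By Schur's theorem this relation is preserved under entrywise multiplication by a positive semidefinite matrix. We also use the inequality of \citet[Corollary 2]{vyb20}: every real $d\times d$ correlation matrix $\Gamma$ satisfies
\begin{equation}\label{eqn:vybiral}
\Gamma^{\circ2}\succeq d^{-1}\bm1\bm1^\top .
\end{equation}
The reference matrix is a power of the matrix $J$ of Jaccard indices,
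\[
J_{ij}:=\frac{\mu(A_i\cap A_j)}{\mu(A_i\cup A_j)},\qquad R:=J^{\circ m}.
\]
The first lemma is the source of the logarithm. Its proof combines the random partitions of \citet{broder97} with a halving argument in the spirit of \citet{sauer72} and \citet{little88}.

\begin{lemma}[Growth of Integer Powers]\label{lem:growth}
For all $n\ge0$,
\[
0\preceq J^{\circ n}\preceq K^m(1+n/m)^{3m}R,\qquad \Sigma^{\circ2n}\preceq K^m(1+n/m)^{4m}R .
\]
\end{lemma}

\begin{proof}
Put $s(n,l)=\sum_{k\le l}\binom nk$. We claim: if $U$ has fewer than $2^{l+1}$ elements and $B_1,\dots,B_n\subset U$, then the indicator of $U\cap B_1\cap\dots\cap B_n$ is a sum of at most $s(n,l)$ terms $\pm1_F$, where each $F$ is the intersection of $U$ with at most $l$ of the sets $B_r$, $U\setminus B_r$.

The claim is trivial if $n=0$ or $l=0$. Otherwise we use induction on $n$. One of $B_n$, $U\setminus B_n$ has fewer than $2^l$ elements. If it is $B_n$, apply the case $(n-1,l-1)$ inside $B_n$. If not, put $B=U\cap B_1\cap\dots\cap B_{n-1}$ and write $1_{B\cap B_n}=1_B-1_{B\setminus B_n}$. Apply the case $(n-1,l)$ to the first term, and the case $(n-1,l-1)$ inside $U\setminus B_n$ to the second. Since $s(n-1,l)+s(n-1,l-1)=s(n,l)$, the claim follows.

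Attach to the points $\omega\in\Omega$ independent exponential rv with rates $\mu(\set\omega)$. Partition $U=\set{1,\dots,d}$ by putting $i$ and $j$ in the same cell if the minima over $A_i$ and over $A_j$ are attained at the same point. This has probability $J_{ij}$. Let $\pi_1,\pi_2,\dots$ be independent copies of this partition, and let $\pi_T$ be the common refinement of the $\pi_r$, $r\in T$. For $v\in\R^d$ put $v(F)=\sum_{i\in F}v_i$ and $Q_T=\sum_{F\in\pi_T}v(F)^2$. Then
\[
E(Q_T)=v^\top J^{\circ\abs T}v,
\]
and $v(F)^2\le dQ_T$ whenever $F$ is a union of cells of $\pi_T$.

For $n\le m$ this gives $Q_{\set{1,\dots,n}}\le d^2Q_{\set{1,\dots,m}}$. For $n>m$, each cell of $\pi_{\set{1,\dots,n}}$ has the form $B_1\cap\dots\cap B_n$ with $B_r\in\pi_r$, and the claim with $l=m$ gives
\[
Q_{\set{1,\dots,n}}\le d^2s(n,m)^2\sum_{T\subset\set{1,\dots,n},\ \abs T=m}Q_T .
\]
Taking expectations and using $s(n,m)\le(en/m)^m$ proves the first assertion.

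The matrix $\Gamma=(2\sqrt{\lambda_i\lambda_j}/(\lambda_i+\lambda_j))$ is the Gram matrix of the unit vectors $\sqrt{2\lambda_i}e^{-\lambda_it}$ in $L^2(0,\infty)$. Hence $\Delta:=\Sigma\circ\Gamma\succeq0$. From $J_{ij}=\Delta_{ij}/(2-\Delta_{ij})$ we obtain for $n\ge1$
\[
J^{\circ n}=\sum_{k\ge n}\binom{k-1}{n-1}2^{-k}\Delta^{\circ k}\succeq\binom{2n-1}{n-1}4^{-n}\Delta^{\circ2n}\succeq\frac1{4n}\Sigma^{\circ2n}\circ\Gamma^{\circ2n}\succeq\frac1{4nd}\Sigma^{\circ2n},
\]
where the last step is \eqref{eqn:vybiral} for $\Gamma^{\circ n}$. As $n\le(1+n/m)^m$, the second assertion follows; for $n=0$ it is contained in the first.
\end{proof}

The powers $J^{\circ n}$ converge to the identity matrix, so Lemma \ref{lem:growth} shows that $R$ is positive definite. For a real or complex matrix $A$ we define the norm
\[
\norm A_R:=\max\set{\abs{v^\top Aw}:\ v,w\in\R^d,\ v^\top Rv\le1,\ w^\top Rw\le1}.
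\]
For real $A$ we have $\pm A\preceq\norm A_RR$. For positive semidefinite $A$, the relations $\norm A_R\le a$ and $A\preceq aR$ are equivalent. A general real $A$ has $\norm A_R\le a$ exactly when $\left(\begin{smallmatrix}aR&A\\A^\top&aR\end{smallmatrix}\right)\succeq0$. Schur's theorem for these block matrices and the bound $R^{\circ2}\preceq K^mR$ from Lemma \ref{lem:growth} yield, for real $A$ and $B$,
\begin{equation}\label{eqn:product}
\norm{A\circ B}_R\le K^m\norm A_R\norm B_R .
\end{equation}

The matrix $\Sigma$ is the Gram matrix of the unit vectors $\phi_i:=1_{A_i}/\sqrt{\lambda_i}$ in $H:=L^2(\mu)$. With an operator $Y$ on $H\otimes H$, or on its complexification, we associate the matrix
\[
y_{ij}=\langle Y(\phi_i\otimes\phi_j),\phi_i\otimes\phi_j\rangle .
\]
If $y^{(1)},\dots,y^{(n)}$ are associated with $Y_1,\dots,Y_n$, then for $v,w\in\R^d$
\begin{equation}\label{eqn:trace}
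\abs{v^\top\bigl(y^{(1)}\circ\dots\circ y^{(n)}\bigr)w}\le d\,\prod_{r=1}^n\norm{Y_r}\,\bigl(v^\top\Sigma^{\circ2n}v\bigr)^{1/2}\bigl(w^\top\Sigma^{\circ2n}w\bigr)^{1/2}.
\end{equation}
To see this, let $\Pi_i$ be the orthogonal projection onto $\phi_i^{\otimes n}$ and put $M_v=\sum_iv_i\Pi_i$. After a permutation of the tensor factors, the left side is the modulus of the trace of $(Y_1\otimes\dots\otimes Y_n)(M_v\otimes M_w)$. It is thus at most $\prod_r\norm{Y_r}$ times the trace norms of $M_v$ and $M_w$. Since $M_v$ has rank at most $d$, its squared trace norm is at most $d\operatorname{tr}(M_v^2)=d\,v^\top\Sigma^{\circ2n}v$.

We call $y$ \emph{admissible} if $Y$ can be chosen real and symmetric with $\norm Y\le1$. The entries of $y$ then lie in $[-1,1]$. For an orthogonal projection $P$ on $H$, the matrices with entries
\begin{equation}\label{eqn:admissible}
\norm{P\phi_i}^2,\qquad\norm{P\phi_j}^2,\qquad\langle P\phi_i,\phi_j\rangle^2
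\end{equation}
are admissible: take $P\otimes\Id$, $\Id\otimes P$, and $P\otimes P$ followed by the exchange of the two factors. In particular, $\Sigma^{\circ2}$ is admissible.

For a closed interval $I\subset[-1,1]$ and $0<h\le1$, let $\chi_{I,h}$ be the indicator of the $h/2$-neighborhood of $I$, convolved with $q+1$ centered uniform densities on intervals of length $h/(q+1)$; cf.\ \citet[Section 1.3]{hoer83}. This function equals $1$ on $I$, vanishes at distance $\ge h$ from $I$, is $q$ times continuously differentiable, and satisfies
\begin{equation}\label{eqn:cutoff}
\bigl|\chi_{I,h}^{(k)}\bigr|\le(2(q+1)/h)^k\le(22m/h)^k,\qquad 0\le k\le q.
\end{equation}
The next proof uses the classical passage from polynomially bounded exponentials to a smooth functional calculus; see \citet{cofo68}.

\begin{lemma}[Smooth Functions]\label{lem:calculus}
Let $y$ be admissible.
\begin{enumerate}
\item[(i)] If $f\in C^q(\R)$ vanishes outside $[-2,2]$ and $\abs{f^{(k)}}\le bm^k$ for $0\le k\le q$, then $\norm{f[y]}_R\le K^mb$.
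\item[(ii)] If a real polynomial $g$ satisfies $\abs{g(z)}\le b$ for all complex $z$ within distance $2h$ of $I$, then $\norm{(g\chi_{I,h})[y]}_R\le(K/h)^qb$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\in\R$ put $t=m+s^2/m$. Since $Y$ is symmetric and $s^2\le mt$,
\[
\norm{\Id+\ii sY/t}\le(1+s^2/t^2)^{1/2}\le e^{m/t}.
\]
Apply the identity $e^{\ii sx}=e^{-t}\sum_{n\ge0}t^n(1+\ii sx/t)^n/n!$ to the entries of $y$. By \eqref{eqn:trace}, Lemma \ref{lem:growth} and $1+n/m\le(t/m)e^{n/t}$,
\begin{align*}
\norm{\left(e^{\ii sy_{ij}}\right)}_R&\le K^me^{-t}\sum_{n\ge0}\frac{t^n}{n!}e^{mn/t}(1+n/m)^{4m}\\
&\le K^m(t/m)^{4m}\exp\left(t\bigl(e^{5m/t}-1\bigr)\right)\le K^m(1+\abs s/m)^{8m}.
\end{align*}
In the last step we used $t(e^{5m/t}-1)\le m(e^5-1)$, which holds as $t\ge m$. The Fourier transform of $f$ satisfies
\[
|\hat f(s)|\le4b\min\left(1,(m/\abs s)^q\right)\le4b\,2^q(1+\abs s/m)^{-10m}.
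\]
Now (i) follows from Fourier inversion and $\int_\R(1+\abs s/m)^{-2m}\,ds\le2m$.

In (ii), Cauchy's estimate gives $\abs{g^{(k)}}\le bk!/h^k\le b(10m/h)^k$ on the support of $\chi_{I,h}$, for $k\le q$. By \eqref{eqn:cutoff} and Leibniz' rule, $\abs{(g\chi_{I,h})^{(k)}}\le b(32/h)^qm^k$, and (i) applies.
\end{proof}

For an index $a$ and $\delta>0$ we define the \emph{cluster}
\[
S_a:=\set{i:\ \lambda_i\ge\lambda_a,\ p_i\ge1-\delta},\qquad p_i=p_i(a):=\mu(A_i\cap A_a)/\lambda_i .
\]
It contains $a$. Note that $p_i=\norm{P\phi_i}^2$, where $P$ is multiplication by $1_{A_a}$. On a cluster we split off a matrix of rank one, as \citet{fiho77} do, but we then estimate the remainder of the binomial series instead of using induction on the dimension.

\begin{lemma}[Positivity on Clusters]\label{lem:local}
There is an absolute constant $\delta\in(0,1/8)$ such that, for every $a$ and every $\beta\in[2L,2L+2)$, the restriction of $\Sigma^{\circ\beta}-K^{-m}R$ to $S_a\times S_a$ is positive semidefinite.
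\end{lemma}

\begin{proof}
The preceding results hold for the subfamily $(A_i)_{i\in S_a}$ with the same $m$. We may therefore assume that all indices lie in $S_a$. Until $\delta$ is chosen, no constant depends on it.

Put $x_i:=\sigma_{ia}=p_i\sqrt{\lambda_i/\lambda_a}\ge1-\delta$. Decomposing $\phi_i,\phi_j$ along $\phi_a$ gives
\[
\sigma_{ij}\ge x_ix_j-\sqrt{(1-x_i^2)(1-x_j^2)}\ge1-4\delta .
\]
The five matrices with entries $\sigma_{ij}^2$, $x_i^2$, $x_j^2$, $p_i$, $p_j$ are of the form \eqref{eqn:admissible}, and all their entries lie in $I=[1-8\delta,1]$. Let $z_1,\dots,z_5$ be the matrices with entries
\[
1-\sigma_{ij}^2,\qquad1-x_i^2,\qquad1-x_j^2,\qquad1-p_i,\qquad1-p_j .
\]
Lemma \ref{lem:calculus} (ii) with $h=\delta$ and $g(x)=(1-x)^k$ gives $\norm{z_r^{\circ k}}_R\le(K/\delta)^q(10\delta)^k$. By \eqref{eqn:product}, an entrywise monomial $Z$ of total degree $k$ in $z_1,\dots,z_5$ thus satisfies
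\begin{equation}\label{eqn:high}
\norm Z_R\le(K/\delta)^{5q}(10\delta)^k .
\end{equation}
Moreover, each $z_r$ is associated with an operator of norm at most $2$. If $k\le L$, then \eqref{eqn:trace}, with $L-k$ further factors $Y_r=\Id$, gives
\begin{equation}\label{eqn:low}
\pm Z\preceq d\,2^k\,\Sigma^{\circ2L}.
\end{equation}

Put $\theta=\beta-2L$, $X=(x_ix_j)$ and $\Psi=(\sigma_{ij}/(x_ix_j)-1)$, and consider
\[
F_1:=R,\qquad F_2:=X^{\circ(-\theta)}\circ R,\qquad
F_3:=X^{\circ2L}\circ\left(\sum_{k=0}^{2L}\binom\beta k\Psi^{\circ k}-(\bm1\bm1^\top+\Psi)^{\circ\beta}\right).
\]
We have
\[
J_{ij}=\frac{\sigma_{ij}}{\rho+\rho^{-1}-\sigma_{ij}},\qquad\rho=\sqrt{\frac{\lambda_i}{\lambda_j}}=\frac{x_ip_j}{x_jp_i}.
\]
So $J$, $X$ and $\Psi$ arise by applying three fixed functions entrywise to $(z_1,\dots,z_5)$. These functions are holomorphic near $0\in\mathbb C^5$, where their values are $1$, $1$ and $0$. Choose an absolute $\varepsilon\in(0,1)$ such that, in a neighborhood of the closed polydisc of radius $\varepsilon$, they are holomorphic and differ from these values by at most $1/2$. Then $F_1,F_2,F_3$ are given by holomorphic functions that are bounded by $K^m$ on the polydisc; here we use $0\le\binom\beta k\le\binom{2L+2}k$ for $k\le2L$.

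By Cauchy's estimate their Taylor coefficients of degree $k$ are bounded by $K^m\varepsilon^{-k}$, and there are at most $5^k$ monomials of this degree. If $\delta\le\varepsilon/100$, then by \eqref{eqn:high} the terms of degree greater than $L=6q$ have total norm at most
\[
K^m(K/\delta)^{5q}\sum_{k>L}(50\delta/\varepsilon)^k\le K^m\delta^q .
\]
By \eqref{eqn:low} the sum of the other terms is $\preceq K^m\Sigma^{\circ2L}$. For $F_3$ there are no such terms, as its function vanishes to order $2L+1$ at the origin. Hence there is an absolute $K_1\ge1$ with
\[
F_1,F_2\preceq K_1^m\left(\Sigma^{\circ2L}+\delta^qR\right),\qquad F_3\preceq K_1^m\delta^qR .
\]
Now fix $\delta\le\varepsilon/100$ with $4K_1^2\delta^{10}\le1$, so that $K_1^m\delta^q\le1/(4K_1^m)$. The bound for $F_1=R$ implies $R\preceq2K_1^m\Sigma^{\circ2L}$. Inserting this in the other two bounds, we find
\[
F_2\preceq2K_1^m\Sigma^{\circ2L},\qquad F_3\preceq\tfrac12\Sigma^{\circ2L}.
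\]

Finally, $\Psi$ is the Gram matrix of the vectors $\phi_i/x_i-\phi_a$, and $\binom\beta k\ge\binom{2L}k$ for $k\le2L$. Therefore
\[
X^{\circ(-\theta)}\circ\Sigma^{\circ\beta}=X^{\circ2L}\circ\sum_{k=0}^{2L}\binom\beta k\Psi^{\circ k}-F_3\succeq\Sigma^{\circ2L}-F_3\succeq\frac12\Sigma^{\circ2L}\succeq\frac{F_2}{4K_1^m}.
\]
Entrywise multiplication by $X^{\circ\theta}\succeq0$ completes the proof.
\end{proof}

From here on $\delta$ is the constant of Lemma \ref{lem:local}, so that $K^m$ also absorbs $\delta^{-q}$.

\begin{lemma}[Splitting into Clusters]\label{lem:split}
For every $n\ge1$ we can write $\Sigma^{\circ2n}=\sum_{a=1}^dG_a+B$, where $G_a$ is positive semidefinite and vanishes outside $S_a\times S_a$, and
\[
\norm B_R\le K^m(1+n/m)^{2m}e^{-\delta n/8}.
\]
\end{lemma}

\begin{proof}
Number the sets so that $\lambda_1\le\dots\le\lambda_d$. In the Cartesian power $\Omega^{2n}$ put $W_a=A_a^{2n}\setminus\bigcup_{b<a}A_b^{2n}$, and let $V_a$ be the Gram matrix with entries
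\[
(\lambda_i\lambda_j)^{-n}\,\mu^{\otimes2n}\left(W_a\cap A_i^{2n}\cap A_j^{2n}\right).
\]
Then $\sum_aV_a=\Sigma^{\circ2n}$, and the rows and columns of $V_a$ with index less than $a$ vanish. Lemma \ref{lem:growth} gives $\norm{V_a}_R\le K^m(1+n/m)^{4m}$. From $W_a\subset A_a^{2n}$ we also get $V_a\preceq y^{\circ n}$, where
\[
y_{ij}:=\frac{\mu(A_i\cap A_j\cap A_a)^2}{\lambda_i\lambda_j}\le p_ip_j .
\]
The matrix $y$ is admissible by \eqref{eqn:admissible}.

Put $\chi=\chi_{[1-\delta/2,1],\delta/2}$, $\Theta=\mathrm{diag}(\chi(p_i))$, $\bar\Theta=\Id-\Theta$ and $G_a:=\Theta V_a\Theta$. A nonzero row $i$ of $G_a$ has $i\ge a$ and $p_i>1-\delta$, and so $i\in S_a$. By Lemma \ref{lem:calculus} (ii) with $g=1$ and by \eqref{eqn:product}, multiplying a real matrix by $\Theta$ or $\bar\Theta$ from either side increases its norm at most by a factor $K^m$.

If $\bar\Theta_{ii}\ne0$, then $y_{ij}\le p_i<1-\delta/2$ for all $j$. With $g(x)=x^n$ we thus have
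\[
0\preceq\bar\Theta V_a\bar\Theta\preceq\bar\Theta\,y^{\circ n}\,\bar\Theta=\bar\Theta\,\bigl(g\chi_{[0,1-\delta/2],\delta/8}\bigr)[y]\,\bar\Theta .
\]
Lemma \ref{lem:calculus} (ii) with $b=(1-\delta/4)^n$ now yields $\norm{\bar\Theta V_a\bar\Theta}_R\le K^me^{-\delta n/4}$. By the Cauchy--Schwarz inequality for the form $V_a$,
\[
\norm{\bar\Theta V_a}_R=\norm{V_a\bar\Theta}_R\le\norm{\bar\Theta V_a\bar\Theta}_R^{1/2}\norm{V_a}_R^{1/2}\le K^m(1+n/m)^{2m}e^{-\delta n/8}.
\]
Since $V_a-G_a=\bar\Theta V_a+\Theta V_a\bar\Theta$, summing over $a$ proves the bound for $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:large}]
Take $m=\lceil\log_2d\rceil\le2\log_2d$. For $\alpha\ge2L+2$ write $\alpha=\beta+2n$ with $\beta\in[2L,2L+2)$ and an integer $n\ge1$.

We have $\Sigma^{\circ\beta}=f[\Sigma^{\circ2}]$ with $f(x)=\abs x^{\beta/2}\chi_{[-1,1],1}(x)$. As $q<\beta/2\le61m$, the function $f$ is in $C^q(\R)$, and \eqref{eqn:cutoff} gives $\abs{f^{(k)}}\le2^{61m}(83m)^k$ for $k\le q$. So $\norm{\Sigma^{\circ\beta}}_R\le K^m$ by Lemma \ref{lem:calculus} (i).

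Let $\kappa=K^{-m}$ be the factor in Lemma \ref{lem:local}, and put $F=\Sigma^{\circ\beta}-\kappa R$. Then $\norm F_R\le K^m$, and $G_a\circ F\succeq0$ for each matrix $G_a$ of Lemma \ref{lem:split}. Using \eqref{eqn:vybiral} for $\Sigma^{\circ n}$ and then \eqref{eqn:product}, we obtain with $u=n/m$
\begin{align*}
\Sigma^{\circ\alpha}&=\kappa\,\Sigma^{\circ2n}\circ R+\sum_{a=1}^dG_a\circ F+B\circ F\\
&\succeq\left(\frac\kappa d-K^m\norm B_R\right)R\succeq\frac\kappa d\left(1-\left(K(1+u)^2e^{-\delta u/8}\right)^m\right)R .
\end{align*}
There is an absolute $u_0\ge1$ such that $K(1+u)^2e^{-\delta u/8}\le1/2$ for all $u\ge u_0$. If $\alpha\ge(122+2u_0)m$, then $u\ge u_0$, and $\Sigma^{\circ\alpha}\succeq\kappa R/(2d)$ is positive definite. Our assumption that the sets are distinct means precisely that $\sigma_{ij}<1$ for $i\ne j$, and repeating sets preserves semidefiniteness. The theorem follows with $c=244+4u_0$.
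\end{proof}

\end{document}
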